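# The Hopf Curve of an Arbitrary Mutation Pattern in the Symmetric Rock-Paper-Scissors Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the replicator equations with additive mutation for the Rock-Paper-Scissors game in which a win pays $1$ and a loss costs $1+\epsilon$, with $\epsilon>0$. A total mutation rate $M$ is divided among the six pathways in arbitrary fixed proportions. Our main result is that every such pattern has exactly one Hopf bifurcation as $M$ varies, and that this bifurcation is supercritical. The threshold is lowest precisely when a single pathway is used, whatever its direction, and highest precisely when mutation preserves the uniform state. Below the single-pathway curve, and provided that $0<M<1$, every pattern drives every interior trajectory, other than one repelling fixed point, to a limit cycle. This range of $M$ cannot be extended upward.

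## I. Introduction

Rock-Paper-Scissors is the simplest game in which every strategy loses to another. It is a standard model of cyclic competition [1], with examples in lizards [2] and bacteria [3]. When a loss costs more than a win pays, the replicator equations predict oscillations that grow until they approach a heteroclinic cycle.

Mutation works against this growth. Mobilia [4] let each strategy mutate into both others at a common rate, and found a limit cycle that shrinks to a point in a supercritical Hopf bifurcation. Toupo and Strogatz [5] then varied the pattern of mutation, keeping the rates on all active pathways equal. They gave formulas for the Hopf curves of single mutations and of patterns that preserve the uniform state. They noticed, but could not explain, that the two inequivalent single mutations have the same Hopf curve. They also left open whether every pattern produces stable limit cycles near the zero-sum, mutation-free limit.

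Chakraborty, Agarwal, and Chakraborty [6] later compared additive and multiplicative mutation for several of these patterns. Hopf bifurcations in a multiplicative model had been analyzed by Pais, Caicedo-Núñez, and Leonard [7], with proofs for circulant payoffs.

In this paper we compare all patterns with one another. Given a total mutation rate, how should it be divided among the six pathways to stabilize coexistence as early as possible, or as late as possible? Can some division make the fixed point gain and lose stability through repeated Hopf bifurcations, or make the transition subcritical?

We answer these questions for the model of Ref. [5], for all nonnegative rates and all $\epsilon>0$. Each pattern has one Hopf curve, along which the bifurcation is supercritical. The two formulas of Ref. [5] turn out to be the exact lower and upper envelopes of all these curves. This also explains the coincidence and settles the open question of that paper.

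## II. Rock-Paper-Scissors game

Let $x_1,x_2,x_3$ be the frequencies of rock, paper, and scissors, with indices taken modulo 3. The fitness of strategy $i$ is $f_i=x_{i-1}-(1+\epsilon)x_{i+1}$, where $\epsilon>0$ throughout. The mean fitness is $\phi=-\epsilon\sigma$, with $\sigma=x_1x_2+x_2x_3+x_3x_1$.

Strategy $i$ mutates into $j\neq i$ at rate $\mu_{ij}\ge0$. Put $m_i=\sum_{j\ne i}\mu_{ij}$ and $M=m_1+m_2+m_3$. A *pattern* is a choice of the six proportions $\mu_{ij}/M$, which stay fixed as $M$ varies. The equations on the simplex $x_1+x_2+x_3=1$ are

$$\dot x_i=x_ir_i-m_ix_i+\sum_{j\ne i}\mu_{ji}x_j,\tag{1}$$

where the relative fitness $r_i=f_i-\phi$ is

$$r_i=x_{i-1}-x_{i+1}+\epsilon(\sigma-x_{i+1})=x_{i-1}-x_{i+1}+\epsilon(x_{i-1}x_i-x_{i+1}^2).\tag{2}$$

We measure the distance from the center of the simplex by

$$\rho=1-3\sigma=\tfrac32\sum_i\left(x_i-\tfrac13\right)^2,\qquad \tfrac14(3x_j-1)^2\le\rho\le1\quad(j=1,2,3).\tag{3}$$

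To linearize Eq. (1), write it as $\dot x_i=\Phi_{i-1}-\Phi_i$, where

$$\Phi_i=x_ix_{i+1}(1+\epsilon x_{i+1})+\mu_{i,i+1}x_i-\mu_{i+1,i}x_{i+1}.$$

The Jacobian $J$ acts on vectors $\xi$ with $\sum\xi_i=0$ by

$$(J\xi)_i=u_{i-1}\xi_{i-1}+(v_{i-1}-u_i)\xi_i-v_i\xi_{i+1},\tag{4}$$

with $u_i=x_{i+1}(1+\epsilon x_{i+1})+\mu_{i,i+1}$ and $v_i=x_i(1+2\epsilon x_{i+1})-\mu_{i+1,i}$. Its trace, the divergence of the flow, is

$$T=\sum_i(v_i-u_i)=\epsilon(4\sigma-1)-M=\frac{\epsilon}{3}(1-4\rho)-M.\tag{5}$$

At an interior fixed point,

$$r_i=m_i-k_i,\qquad k_i=\sum_{j\ne i}\mu_{ji}\frac{x_j}{x_i}\ge0.\tag{6}$$

Adapting a term from Ref. [1], we call a fixed point *saturated* if $r_i\le m_i$ for all $i$. Every interior fixed point is saturated.

## III. Balanced mutations

Call a pattern *balanced* if $\sum_{j\ne i}\mu_{ji}=m_i$ for each $i$. These are exactly the patterns for which the center remains a fixed point when $M>0$. By Eq. (5), its trace vanishes at $M=\epsilon/3$. For $n$ pathways of equal rate $\mu$, this is the formula $\mu=\epsilon/(3n)$ of Ref. [5].

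No pattern can oscillate beyond this line. If $M\ge\epsilon/3$, the divergence is negative except possibly at the center, so Bendixson's criterion rules out periodic orbits. Moreover, a fixed point with $T=0$ requires $M\le\epsilon/3$, with equality only if it is the center.

## IV. Single mutations

Single mutations lie at the opposite extreme. Put $K=\epsilon^2+3\epsilon+3$ and

$$G(\rho)=3M^2+3\epsilon M\rho+\epsilon^2\rho^2-K\rho.$$

**Lemma.** *Every saturated fixed point satisfies $G(\rho)\ge0$. At an interior fixed point with $M>0$, equality holds if and only if exactly one rate $\mu_{ij}$ is nonzero.*

To derive this, let $\xi_i=x_i-\frac13$. By Eq. (2), $\sum r_i=-\epsilon\rho$ and

$$r_i+\tfrac13\epsilon\rho=\xi_{i-1}-(1+\epsilon)\xi_{i+1}.$$

Squaring and summing gives $\sum r_i^2=\frac23K\rho+\frac13\epsilon^2\rho^2$, or equivalently

$$G(\rho)=\tfrac32\Big[M^2+(M+\epsilon\rho)^2-\sum_i r_i^2\Big].\tag{7}$$

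At a saturated fixed point the positive $r_i$ add up to at most $M$. The absolute values of the negative $r_i$ therefore add up to at most $M+\epsilon\rho$. Hence $G(\rho)\ge0$.

For $M>0$, equality means that $(r_1,r_2,r_3)$ is a permutation of $(M,0,-M-\epsilon\rho)$. Suppose that $r_j=M$ and $r_l=0$ at an interior fixed point. Then $m_j=M$, so only strategy $j$ mutates. Equation (6) gives $k_l=0$, so $j$ does not mutate into $l$, and only one pathway is active. Conversely, a single pathway produces these values of $r_i$, again by Eq. (6). This proves the Lemma.

The trace vanishes on the circle $\rho=\rho_0=(\epsilon-3M)/(4\epsilon)$, and

$$G(\rho_0)=\frac{3}{16\epsilon}\Big[7\epsilon M^2+6(\epsilon^2+2\epsilon+2)M-\epsilon(\epsilon+2)^2\Big].\tag{8}$$

This has the sign of $M-\mu_*$, where

$$\mu_*(\epsilon)=\frac{2\sqrt{4\epsilon^2(\epsilon+2)^2+9\epsilon(\epsilon+2)+9}-3\epsilon(\epsilon+2)-6}{7\epsilon}.\tag{9}$$

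So an interior fixed point with $T=0$ requires $M\ge\mu_*$, with equality exactly for single mutations.

Equation (9) is the single-mutation Hopf curve of Ref. [5]. It does not depend on the direction of the mutation because Eq. (7) is invariant under *all* permutations of the relative fitnesses, although the dynamics has only cyclic symmetry.

## V. Arbitrary mutations

We can now state the main result.

**Theorem 1.** *Fix $\epsilon>0$ and any pattern. There is a number $M_h>0$ with the following properties.*

*(a) The fixed point at the center for $M=0$ continues to an interior fixed point $p(M)$. It is an unstable spiral for $0\le M<M_h$ and a stable spiral for $M$ slightly above $M_h$.*

*(b) The pair $(M_h,p(M_h))$ is the only one at which a fixed point in the simplex has zero trace.*

*(c) At $M_h$ there is a nondegenerate supercritical Hopf bifurcation. In particular, a stable limit cycle exists for $M$ slightly below $M_h$.*

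*(d) The threshold satisfies*

$$\mu_*(\epsilon)\le M_h\le\epsilon/3.$$

*The lower bound is attained exactly by the six single mutations, and the upper bound exactly by the balanced patterns. Every intermediate value occurs.*

Throughout the derivation, $p=(p_1,p_2,p_3)=(x,y,z)$ is a fixed point in the simplex with $T\ge0$. We rotate the labels so that $y$ is its largest coordinate, and write

$$d_i=p_{i+1}-p_{i-1},\qquad \delta=y-x\ge0,\qquad \theta=\sqrt6-2=0.449\ldots$$

### A. Location of the fixed point

On the boundary of the simplex, $\sigma\le\frac14$. There $T\ge0$ would require $M=0$ and $p$ to be the midpoint of an edge, which is then not a fixed point. So $p$ is interior.

Insert $M\le\epsilon(1-4\rho)/3$ and $K>\epsilon^2$ into $G(\rho)\ge0$. This gives $(1-\rho)(1-7\rho)>0$, and so $\rho<\frac17$.

If $p_j$ is the smallest coordinate, then

$$\epsilon(\sigma-p_j)\le r_{j-1}\le M\le\epsilon(4\sigma-1),$$

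so $p_j\ge\rho\ge(1-3p_j)^2/4$. Together with Eq. (3), these facts yield

$$\tfrac27<\sigma\le\tfrac13,\qquad p_i\ge1-3\sigma,\qquad \tfrac19\le p_i<\tfrac35.\tag{10}$$

We also need to bound the rates that run against the flow. By Eqs. (5) and (6), $\sum k_i=\epsilon\sigma-T\le\epsilon\sigma$. Adding $\mu_{21}\le r_2+k_2$ and $\mu_{21}y/x\le k_1$, we get

$$\mu_{21}\frac{1-z}{x}\le x-z+\epsilon(2\sigma-z).$$

Since $xy\le(1-z)^2/4$,

$$2\sigma-z\le\tfrac12(1-3z^2)\le(1-\theta)(1-z).$$

The last inequality holds because the difference of its two sides is a perfect square for our value of $\theta$. Thus $\mu_{21}\le x[1+(1-\theta)\epsilon]$. This argument did not use the ordering of the coordinates, so for every $i$,

$$A_i:=(2+\epsilon)p_i+\mu_{i-1,i}-\mu_{i+1,i}\ \ge\ (1+\theta\epsilon)p_i.\tag{11}$$

### B. The fixed point is a spiral

Put $C_i=T/2+u_i+u_{i+1}-v_i$. Using $\sum\xi_i=0$, we can rewrite Eq. (4) as

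$$(J\xi)_i=\tfrac12T\xi_i+C_{i-1}\xi_{i-1}-C_{i+1}\xi_{i+1}.\tag{12}$$

The eigenvalues are therefore $T/2\pm\sqrt{-\omega^2}$, where

$$\omega^2=C_1C_2+C_2C_3+C_3C_1.$$

We claim that $\omega^2>0$. At any interior fixed point, substitution and Eq. (6) give

$$\begin{aligned}C_i&=\tfrac12T+1-2p_i+\epsilon(p_{i-1}^2+p_{i+1}^2-2p_ip_{i+1})+\mu_{i,i+1}+m_{i+1}\\&=\tfrac12T+p_{i+1}\big[1+\epsilon(p_{i+1}-p_i)\big]+\mu_{i,i+1}+k_{i+1},\end{aligned}\tag{13}$$

and

$$B_i:=C_{i-1}+C_{i+1}=u_{i-1}+v_i=A_i+\epsilon p_id_i.\tag{14}$$

Because $T\ge0$ and $y$ is the largest coordinate,

$$C_1>\epsilon y\delta\ge0,\qquad C_2>-\epsilon z(y-z),\qquad C_3>\epsilon(x^2+y^2-2xz)\ge0.\tag{15}$$

Equations (11) and (14) also give

$$B_3>\epsilon z(\theta-\delta).\tag{16}$$

If $C_2\ge0$, the claim is immediate. Suppose instead that $C_2=-c<0$, so that $c<\epsilon z(y-z)\le\epsilon y^2/4$. Then $B_3=C_1-c>\epsilon y\delta-c$. Multiplying this by $z$ and adding $y$ times Eq. (16), we find

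$$(y+z)B_3>z(\theta\epsilon y-c).\tag{17}$$

Now $2y+z<\frac85$, so $(2y+z)c<\frac25\epsilon y^2<\theta\epsilon y^2$. Equation (17) then gives $B_3>zc/y$. On the other hand, Eq. (15) gives

$$B_1=C_2+C_3>\epsilon\big[(x-z)^2+y(y-z)\big]>yc/z.$$

Hence $\omega^2=B_1B_3-c^2>0$, as claimed. In both cases all the $B_i$ are positive, and $\det J=T^2/4+\omega^2>0$.

### C. Uniqueness of the Hopf curve

Since $\det J>0$, the fixed point depends analytically on $M$. We show next that

$$\frac{dT}{dM}<0\quad\text{whenever } T=0,\tag{18}$$

where the derivative is taken along the branch of fixed points.

Assume $T=0$, so that $M=\epsilon(4\sigma-1)>0$. At $p$, the mutation terms in Eq. (1) equal $q_i=-p_ir_i$. They are proportional to $M$, so $M\,dp/dM=-J^{-1}q=Jq/\omega^2$. For any $\xi$ with $\sum\xi_i=0$ we have

$$\sigma(p+\xi)=\sigma(p)-p\cdot\xi-\tfrac12|\xi|^2,\qquad p\cdot J\xi=\sum_jC_jd_j\xi_j.\tag{19}$$

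It follows that $-M\omega^2\,dT/dM=M\omega^2+4\epsilon\sum_jC_jd_jq_j$.

For vectors $\xi,\eta$ with zero sum, Eq. (12) gives the identity

$$B_i\sum_jC_j\xi_j\eta_j=\omega^2\xi_i\eta_i+(J\xi)_i(J\eta)_i.$$

So Eq. (18) will follow if we find one index $i$ for which

$$(Jd)_i(Jq)_i\ge0\qquad\text{and}\qquad MB_i+4\epsilon d_iq_i>0.\tag{20}$$

Note that $d=(y-z,\,z-x,\,-\delta)$, and that $r_1\le0$ because $y\ge z$ and $y\ge\sigma$.

*Case 1: $r_3\ge0$.* Take $i=2$. The quantity $(J\xi)_2=C_1\xi_1-C_3\xi_3$ is nonnegative for both $\xi=d$ and $\xi=q$, which proves the first inequality in Eq. (20).

If $x\ge z$, then $z$ is the smallest coordinate and $z\le\sigma$. Hence $r_2\ge0$ and $d_2q_2\ge0$, and the second inequality holds. If $x<z$, Eq. (2) gives $r_2\le r_3-\epsilon d_2\le M-\epsilon d_2$, and so

$$-4\epsilon d_2q_2\le4y\,\epsilon d_2(M-\epsilon d_2)\le yM^2<MB_2.$$

The last step uses $M\le\epsilon/3$ and $B_2\ge A_2>\theta\epsilon y$.

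*Case 2: $r_3<0$.* Take $i=3$. By Eq. (2) we have $x^2>yz$, and hence $x>z$. We also have $|r_3|\le\epsilon(x-\sigma)\le|r_1|$. Now

$$(Jd)_3=B_3d_2+C_1d_3\le0,\qquad -(Jq)_3=B_3x|r_1|+C_2z|r_3|.$$

The last expression is nonnegative if $C_2\ge0$. If $C_2=-c<0$, put $\tau=\sqrt{z/y}$. Since $\tau(1-\tau^2)\le2/\sqrt{27}<\theta$,

$$c<\epsilon z(y-z)=\epsilon y\sqrt{yz}\;\tau(1-\tau^2)<\theta\epsilon xy.$$

Multiplying Eq. (17) by $x$ then gives $xB_3>zc$. So $(Jq)_3\le0$ here too, and the first inequality in Eq. (20) holds.

For the second, Eq. (10) gives $2x+\delta=1-z\le3\sigma$, so $2|r_3|\le\epsilon(\sigma-\delta)$. With Eq. (16), we obtain

$$MB_3+4\epsilon d_3q_3>\epsilon^2z\big[2\delta^2-(6\sigma-1)\delta+\theta(4\sigma-1)\big].$$

The discriminant of this quadratic in $\delta$ is $(6\sigma-1)^2-8\theta(4\sigma-1)$, which is convex in $\sigma$. It equals $(25-56\theta)/49<0$ at $\sigma=\frac27$ and $1-8\theta/3<0$ at $\sigma=\frac13$. The quadratic is therefore positive, and Eq. (18) is proved.

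Now consider all pairs $(M,p)$ in which $p$ is a fixed point with $T\ge0$. They form a compact set, because $M\le\epsilon/3$, and each lies on a unique local branch of interior fixed points. Follow such a branch toward smaller $M$. By Eq. (18), the trace is positive immediately and cannot return to zero. The branch therefore continues to $M=0$, where the Lemma forces it to end at the center.

Hence the whole set is a single branch over an interval $[0,M_h]$. We have $T>0$ for $M<M_h$, and $T=0$ at $M_h$, since otherwise the branch could be extended within the set. This proves (a) and (b).

The bounds in (d), with their equality cases, now follow from Secs. III and IV. By Eq. (18) and the implicit function theorem, $M_h$ depends continuously on the pattern. The set of patterns is connected, so every intermediate value occurs.

### D. The bifurcation is supercritical

We use the Hopf theorem in the following form [8]. Suppose that an analytic planar family has a fixed point $p(M)$ with eigenvalues $T/2\pm i\omega$, where $T=0$, $\omega>0$, and $dT/dM\ne0$ at $M_h$. Then there is a family of periodic orbits with small amplitude $s$, occurring at $M=M_h+M_2s^2+O(s^3)$. Their nontrivial Floquet exponent is $-T(p(M))+O(s^3)$.

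This exponent also equals the time average $\langle T\rangle$ of the divergence along the orbit. Writing the orbit as $p(M)+\xi(t)$ and using Eqs. (5) and (19), we get

$$2T(p(M))=4\epsilon\,p\cdot\langle\xi\rangle+2\epsilon\langle|\xi|^2\rangle+O(s^3).\tag{21}$$

We must show that the right-hand side is positive at order $s^2$. All coefficients below are evaluated at $M_h$.

Apply $\langle\xi_i\dot\xi_i\rangle=0$ to Eq. (12). To leading order, the three averages $\langle\xi_{i-1}\xi_{i+1}\rangle$ are then proportional to the $C_i$. After rescaling $s$, and up to $O(s^3)$,

$$\langle\xi_{i-1}\xi_{i+1}\rangle=-s^2C_i,\qquad\langle\xi_i^2\rangle=s^2B_i,\qquad\langle|\xi|^2\rangle=2s^2S,$$

where $S=C_1+C_2+C_3$.

The terms of Eq. (1) that are quadratic in $\xi$ are

$$\xi_i\big[\xi_{i-1}-(1+\epsilon)\xi_{i+1}-\epsilon\,p\cdot\xi\big]-\tfrac12\epsilon p_i|\xi|^2.$$

Their average is $s^2N_i+O(s^3)$, with

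$$N_i=(1+\epsilon)C_{i-1}-C_{i+1}-\epsilon(Jd)_i-\epsilon p_iS.$$

Averaging Eq. (1) gives $\langle\xi\rangle=s^2JN/\omega^2+O(s^3)$. Now use Eq. (19) and the identity $\sum C_id_i(Jd)_i=0$. The right-hand side of Eq. (21) becomes $4\epsilon Ls^2/\omega^2+O(s^3)$, where

$$L=\omega^2S+\sum_iC_id_i\big[(1+\epsilon)C_{i-1}-C_{i+1}-\epsilon p_iS\big].$$

Since $\omega^2S=\sum B_iC_i^2+3C_1C_2C_3$, collecting terms gives

$$L=\sum_iA_iC_i^2+3C_1C_2C_3+\sum_i\gamma_iC_iC_{i+1}.\tag{22}$$

Here

$$\gamma_1=3z-1+\epsilon(z^2-x^2-xy+xz),$$

and $\gamma_2,\gamma_3$ follow by repeating the substitution $x\to y\to z\to x$. It remains to prove that $L>0$.

*Case 1: $C_2\ge0$.* Write

$$L=\sum_iA_iC_i^2+\sum_i(\gamma_i+C_{i-1})C_iC_{i+1}.$$

By the second line of Eq. (13),

$$\gamma_1+C_3\ge2z-y+\epsilon(z^2-xy).$$

Equation (10) gives $\sqrt{xy}\le(1-z)/2\le\frac49<\theta$, so $xy<\theta\sqrt{xy}$.

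We also have $y-2z\le\sqrt{xy}$. This needs checking only when $\frac19\le z\le y/2$. The function

$$xy-(y-2z)^2=y-2y^2+3yz-4z^2$$

is concave in $z$. Its values at the two endpoints are $\frac43y-2y^2-\frac4{81}$ and $y-\frac32y^2$, and both are positive for $\frac29\le y\le\frac35$.

Thus $\gamma_1+C_3>-(1+\theta\epsilon)\sqrt{xy}$. The ordering of the coordinates was not used, so the cyclic images of this inequality hold as well. Setting $w_i=\sqrt{p_i}\,C_i$, and using Eq. (11) and $C_1C_3>0$, we conclude that

$$L>(1+\theta\epsilon)\Big(\sum_iw_i^2-\sum_iw_iw_{i+1}\Big)\ge0.$$

*Case 2: $C_2<0$.* The inequality $\omega^2>0$ says that $|C_2|(C_1+C_3)<C_1C_3$. With $\gamma=\max(0,\gamma_1,\gamma_2)$, Eq. (22) therefore gives

$$L>A_1C_1^2+A_3C_3^2+(\gamma_3+3C_2-\gamma)C_1C_3.\tag{23}$$

Use $C_2\ge z+\epsilon z(z-y)$ and drop the terms without $\epsilon$, which are nonnegative. The three possibilities for the last coefficient satisfy

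$$\begin{aligned}\gamma_3+3C_2&\ge\epsilon\big[(y-z)^2+z^2-xz\big],\\ \gamma_3+3C_2-\gamma_1&\ge\epsilon\big[(y-z)^2+x^2+x(y-z)-xz\big],\\ \gamma_3+3C_2-\gamma_2&\ge\epsilon\big[(y-x)(2y+x)+z(2z-y)-xz\big].\end{aligned}$$

Since $z(2z-y)\ge-y^2/8>-\frac9{200}$, each is at least $-\epsilon(xz+\frac9{200})$.

Put $w=\sqrt{xz}$, which lies in $[\frac19,\frac13]$. Equation (11) gives $2\sqrt{A_1A_3}>\frac89\epsilon w$. Hence Eq. (23) implies

$$\frac{L}{\epsilon C_1C_3}>w\left(\tfrac89-w\right)-\tfrac9{200}\ge\tfrac7{81}-\tfrac9{200}>0.$$

So $L>0$ in both cases. By Eq. (21), the small periodic orbits occur where the fixed point is unstable, with $M_2<0$, and their Floquet exponent is negative. This proves (c) and completes the proof of Theorem 1.

### E. Double mutations with a common target

The coincidence between the two single mutations belongs to a continuous family. Let paper and scissors mutate into rock at rates $\lambda M$ and $(1-\lambda)M$, where $0\le\lambda\le1$. At an interior fixed point, $r_2=\lambda M$ and $r_3=(1-\lambda)M$. Equation (7) then gives $G=3\lambda(1-\lambda)M^2$.

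By Eq. (8), $M_h$ is the positive root of

$$\big[7-16\lambda(1-\lambda)\big]\epsilon M^2+6(\epsilon^2+2\epsilon+2)M=\epsilon(\epsilon+2)^2.$$

Exchanging the two rates leaves this curve unchanged. The single mutations correspond to $\lambda=0$ and $\lambda=1$. Taking $\lambda=\frac12$ and $M=2\mu$ gives a formula for the Hopf curve of the opposing double mutation in Ref. [5].

## VI. Global dynamics

The lower envelope also controls the dynamics far from the fixed point.

**Theorem 2.** *Take any pattern, and suppose that either*

*(i) $0<M<\min(1,\mu_*(\epsilon))$, or*

*(ii) $\epsilon\le1$ and $0<M<M_h$.*

*Then $p(M)$ is the only interior fixed point, and every other interior trajectory converges to an interior periodic orbit. There are finitely many periodic orbits, and at least one is asymptotically stable.*

As a bound valid for all patterns, (i) cannot be raised. Just above $\mu_*$, a single mutation has a stable interior fixed point, by Theorem 1. If $M>1$ and the only mutation is from paper to rock, the all-rock state has eigenvalues $1-M$ and $-(1+\epsilon)$, so it is stable. By Eq. (8), the restriction $M<1$ is the stronger one exactly when $\epsilon>(3+\sqrt{57})/2\approx5.27$.

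To derive Theorem 2, we first show that $p(M)$ is the only saturated fixed point. Under (i), both $G(\rho_0)$ and

$$G(1)=3(M-1)(M+1+\epsilon)$$

are negative. Since $G$ is convex, it is negative on $[\rho_0,1]$. By the Lemma, every saturated fixed point has $\rho<\rho_0$, and hence $T>0$. By Sec. V C, it is $p(M)$.

Under (ii), consider any $M\in[0,\epsilon/3]$. At a saturated fixed point the Lemma gives $6\rho\le\frac13+\rho^2$, so $\rho<\frac1{16}$. Then $\frac16<p_i<\frac12$ and $T>-\frac1{12}$, and Eq. (13) gives $C_i>\frac19-\frac1{24}>0$. All saturated fixed points are thus interior and nondegenerate. By compactness their number is constant on this interval of $M$, and at $M=0$ it is one.

Next we show that the boundary repels, using the acyclicity theorem of persistence theory in the form given by Thieme [9]. Suppose that a semiflow on the simplex preserves the interior, and that:

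1. every trajectory remaining in the boundary converges to one of finitely many fixed points;
2. each of these points is an isolated invariant set and attracts no interior trajectory;
3. no cycle of connecting orbits within the boundary joins these points.

Then all interior trajectories eventually stay in one compact subset of the interior.

Here $\dot x_i\ge(r_i-m_i)x_i$, so positive coordinates stay positive. A trajectory that remains in the boundary therefore lies in one edge and converges to a fixed point. On each edge one component of the vector field is a nonzero cubic polynomial, so there are finitely many boundary fixed points. This verifies condition 1.

No boundary fixed point is saturated, so each has a coordinate with $x_i=0$ and $r_i>m_i$. Near such a point, $x_i$ grows exponentially unless it is zero. The point therefore attracts no interior trajectory. A complete orbit that stays near it must lie in an edge, where the flow is one-dimensional, so the point is also an isolated invariant set. This verifies condition 2.

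Finally, some rate $\mu_{ji}$ is positive, so trajectories leave the open edge $x_i=0$ at once. All boundary connections lie in the arc formed by the other two edges, and an arc carries no cycle of connections. This verifies condition 3.

The point $p(M)$ is a repeller. By the Poincaré-Bendixson theorem, every other interior trajectory now converges to an interior periodic orbit. All periodic orbits surround $p(M)$, so they are nested.

The periodic points form a compact subset of the interior that excludes $p(M)$, since spiraling onto a periodic orbit is an open condition. If there were infinitely many periodic orbits, one would be nonisolated, and its analytic return map would be the identity. The union of the nonisolated orbits would then be both open and closed in the punctured interior. It would fill that connected set, which is impossible near a repeller.

So there are finitely many periodic orbits, and the outermost attracts from outside. Among those that attract from outside, take the innermost. The trajectories just inside it can converge to no other periodic orbit, so it attracts from both sides. This proves Theorem 2.

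## VII. Discussion

For the symmetric game with additive mutation and $\epsilon>0$, the pattern of mutation changes the position of the Hopf bifurcation but never its character. Concentrating all mutation on one pathway stabilizes the coexistence state at the smallest total rate, and balancing the pathways requires the largest.

Near the zero-sum game the difference is slight. Since $\mu_*=\epsilon/3-4\epsilon^3/27+O(\epsilon^4)$, every pattern has $M_h=\epsilon/3+O(\epsilon^3)$. The counting rule of Ref. [5] is thus accurate through second order for all patterns, and every pattern has stable limit cycles arbitrarily close to $(\epsilon,M)=(0,0)$. For large $\epsilon$ we have $\mu_*\sim\epsilon/7$, so the extreme thresholds differ by a factor approaching $7/3$.

Some global questions remain. We have not shown that the limit cycle in Theorem 2 is unique, nor excluded periodic orbits for $M_h<M<\epsilon/3$. For $\epsilon>1$, our description of the dynamics between $\min(1,\mu_*)$ and $M_h$ is only local. The proofs also rely on the cyclic symmetry of the payoffs and on additive mutation, through Eqs. (5) and (7). We do not know whether similar envelopes exist without these assumptions.

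## References

[1] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge University Press, 1998).

[2] B. Sinervo and C. M. Lively, Nature **380**, 240 (1996).

[3] B. Kerr, M. A. Riley, M. W. Feldman, and B. J. M. Bohannan, Nature **418**, 171 (2002).

[4] M. Mobilia, "Oscillatory dynamics in rock-paper-scissors games with mutations," J. Theor. Biol. **264**, 1 (2010).

[5] D. F. P. Toupo and S. H. Strogatz, "Nonlinear dynamics of the rock-paper-scissors game with mutations," Phys. Rev. E **91**, 052907 (2015).

[6] S. Chakraborty, I. Agarwal, and S. Chakraborty, "Replicator-mutator dynamics of Rock-Paper-Scissors game: Learning through mistakes," arXiv:2312.00791.

[7] D. Pais, C. H. Caicedo-Núñez, and N. E. Leonard, "Hopf bifurcations and limit cycles in evolutionary network dynamics," SIAM J. Appl. Dyn. Syst. **11**, 1754 (2012).

[8] B. D. Hassard, N. D. Kazarinoff, and Y.-H. Wan, *Theory and Applications of Hopf Bifurcation* (Cambridge University Press, 1981), Chap. 1.

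[9] H. R. Thieme, "Persistence under relaxed point-dissipativity (with application to an endemic model)," SIAM J. Math. Anal. **24**, 407 (1993), Sec. 4.
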